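# Anchor-VFL: Sample-Optimal Bi-level Vertical Federated Learning via Regularization Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo et al. model vertical federated learning (VFL) as a stochastic bi-level problem whose lower-level loss is an $L$-smooth function plus a ridge term of weight $\varphi>L$. Their convergence bound contains a term that does not decrease with the number of rounds, and it requires a step size of order $\kappa^{-3}$, where $\kappa=1/(\varphi-L)$. Under the same assumptions, we determine up to logarithms how much data is needed to reach $\mathbb E\|\nabla F\|^2\le\epsilon$ for small $\epsilon$. The key observation is that the ridge structure makes the lower-level solution only $O(\sqrt{\kappa\varphi})$-Lipschitz. For $1\le\varphi\le\kappa$, our method Anchor-VFL uses $O(\kappa^2\varphi/\epsilon)$ rounds, $O((\kappa\varphi)^{3/2}\epsilon^{-3/2})$ aligned samples and $\tilde O(\kappa^5\varphi\epsilon^{-3/2})$ unaligned samples. For a constant ridge weight, the sample exponents of $\kappa$ are $3/2$ and $5$, against $7$ in the best earlier bound we know. Once $\varphi$ exceeds an absolute constant, both sample bounds are optimal up to logarithms, even among learners that see every sampled loss function in full and reuse it without limit.

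## I. Introduction

In VFL, labeled samples aligned across all parties are scarce, while each party holds many unaligned samples. Proto-EVFL [1] trains a classifier on the first kind and feature extractors on the second. This gives a bi-level problem with two data sources, and the amount of data required from each should be determined separately.

**Limitations of Existing Methods.** Theorem 1 of [1] bounds the average of $\|\nabla F\|^2$ over $T$ rounds of $\tau$ steps by
$$
\frac{F(x_0)-\inf F}{\tau T(\eta'/2-L_0\eta'^2)}+(\eta'+2\eta'^2L_0)L_2^2\Delta^2\frac{\tau-1}{\tau}+O(\epsilon),\qquad L_0=\Theta(\kappa^3).
$$
The last term requires $\tau$ to grow like $\log(1/\epsilon)$, and the middle term then persists at any fixed step size $\eta'$. Variance-reduced methods have no such floor. The best bound we know for them is $O(\kappa^7\epsilon^{-3/2})$ samples [8], with no distinction between the two sources. These analyses use only strong convexity in the lower variable, although the ridge structure constrains the Hessian in both variables.

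**Proposed Methods.** We show that the ridge structure limits the coupling between the two levels. A *dyadic anchor scheme* then estimates derivatives with a separate batch schedule for each source. A *corrected local solve module* tracks the lower-level solution and an adjoint vector, the latter in a curvature norm. A *normalized update strategy* controls the distance between anchors.

**Main Contributions:**

- We prove that the hyper-objective is $O(\kappa^2\varphi)$-smooth, which improves $L_0$ when $\varphi\ll\kappa$.
- We give a method with no error floor and with the complexities in Table I (Theorem 1).
- We prove matching sample lower bounds in $\kappa$, $\varphi$ and $\epsilon$ against unrestricted learners (Theorem 2).

**Table I.** Orders of complexity, with logarithms omitted.

| Result | Rounds | Aligned samples | Unaligned samples |
|---|---|---|---|
| [8], warm start, weaker assumptions | $\kappa^4/\epsilon$ | $\kappa^7\epsilon^{-3/2}$ | $\kappa^7\epsilon^{-3/2}$ |
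| Theorem 1, $\varphi=O(1)$ | $\kappa^2/\epsilon$ | $\kappa^{3/2}\epsilon^{-3/2}$ | $\kappa^5\epsilon^{-3/2}$ |
| Theorem 1, $1\le\varphi\le\kappa$ | $\kappa^2\varphi/\epsilon$ | $(\kappa\varphi)^{3/2}\epsilon^{-3/2}$ | $\kappa^5\varphi\epsilon^{-3/2}$ |
| Theorem 2 (lower bound) | – | $(\kappa\varphi)^{3/2}\epsilon^{-3/2}$ | $\kappa^5\varphi\epsilon^{-3/2}$ |

## II. Related Work

### A. Stochastic Bi-level Optimization

The analysis in [1] builds on [2], [3]. The rate $\epsilon^{-3/2}$ was obtained in [4], [5], and without logarithms in [7]. Ying et al. [8] reduced its prefactor to $\kappa^7$ from a warm start and $\kappa^9$ otherwise. Their method is Hessian-free and needs neither sample-wise strong convexity nor a bounded domain. We use both, as [1] does. Joint weak convexity of the lower loss also appears in [10], where it supports a reformulation of the problem.

### B. Variance Reduction

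Our estimator is a tree-structured form of SPIDER [11], as in [12], [13]. Tracking an adjoint vector follows [6]. The closest algorithm is that of Zhou and Niu [9] for finite sums. It combines sampled inner corrections, fresh evaluation batches and co-coercivity in curvature norms, and we use the same ingredients. Our additions are the coupling bound and the two batch schedules.

### C. Lower Bounds

The single-level oracle bound is due to Arjevani et al. [15]. Condition-number lower bounds for bi-level problems appear in [16], [17]. As in that line of work, we use an ill-conditioned lower level to amplify a weak signal. These bounds concern local queries and do not apply to a learner holding entire loss functions, a distinction stressed in [13], [18]. We therefore prove the hardness result we need in the Appendix.

### D. Fingerprinting

Our search problem adapts the principle that an accurate answer exposes some of the samples behind it, which can then be made useless [19], [20]. The use of a Beta prior for this purpose comes from [21].

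## III. Problem Definition

Let $x$ be the active party's parameters and $y$ the extractor parameters, written $\Theta$ and $\mathcal E$ in [1]. A bar denotes expectation over one sample. The problem is
$$
\min_x F(x)=\bar f(x,y^*(x)),\qquad y^*(x)=\arg\min_y\bar g(x,y),\qquad g(x,y;\zeta)=l(x,y;\zeta)+\frac\varphi2\|y\|^2 .
$$
The loss $f(x,y;\xi)$ depends on an aligned sample $\xi$, and $g$ depends on an unaligned sample $\zeta$. We write $N_a$ and $N_u$ for the numbers of independent draws. The two distributions are arbitrary, and may be the empirical ones used in [1].

Put $H=\nabla^2_{yy}\bar g$ and $A=\nabla^2_{xy}\bar g$. Evaluating at $(x,y^*(x))$, we have
$$
v^*(x):=H^{-1}\nabla_y\bar f,\qquad \nabla F(x)=\nabla_x\bar f-Av^*(x).
$$
Let $\alpha=\varphi-L$ and $\kappa=1/\alpha\ge2$. Define
$$
\Lambda=\sqrt{\kappa\,\min\{\max\{\varphi,1\},\kappa\}}\in[\sqrt\kappa,\kappa].
$$
The number $\Gamma\ge1$ bounds $F(x_0)-\inf F$ and the constants $L_1,\dots,L_4,\sigma,\Delta$ of Section IV-E.

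## IV. Methodology

### A. Overview

The method keeps a state $s=(x,y,v)$ and estimates $m^1,m^2,m^3$ of the means of
$$
\Psi^1(s;\zeta)=\nabla_yg,\qquad \Psi^2(s;\xi)=\nabla f,\qquad \Psi^3(s;\zeta)=(\nabla^2_{xy}g\,v,\ \nabla^2_{yy}g\,v).
$$
Fix a power of two $h\le1/(\kappa\Lambda^2)$, and let $T=\lceil1/(\kappa\Lambda^2h^2)\rceil$. Then $Th\ge1$.

### B. Dyadic Anchor Scheme

Round $t$ has span $r_t=\min\{1,2^jh\}$, where $2^j$ is the largest power of two dividing $t$, and $r_0=1$. If $r_t<1$, its anchor is $t'=t-r_t/h$, which satisfies $r_{t'}\ge2r_t$. If $r_t=1$, the terms $m^k_{t'}$ and $\Psi^k(s_{t'};\cdot)$ are read as zero, and we set $y_{t'}=y_{\rm init}$ and $v_{t'}=0$.

Each estimate is formed from a fresh batch:
$$
m^k_t=m^k_{t'}+\text{batch mean of }\big[\Psi^k(s_t;\cdot)-\Psi^k(s_{t'};\cdot)\big].\tag{1}
$$
Let $\nu(r)=\min\{\Lambda^2r^2,r\}$, and let $C_1$ be a large constant. The unaligned and aligned batch sizes are
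$$
n^u_t=\Big\lceil \frac{C_1\kappa^2\nu(r_t)\log_2^2(2/r_t)}{(\Lambda h)^2}\Big\rceil,\qquad
n^a_t=\Big\lceil \frac{C_1\min\{(\Lambda r_t)^{3/2},(\Lambda r_t)^{1/2}\}}{(\kappa\Lambda h)^2}\Big\rceil .
$$
Since $\nu(r_t)\ge\Lambda^2h^2$, we have $n^u_t\ge\kappa^2$.

### C. Corrected Local Solve Module

Let $k_0=\lceil8\Gamma\kappa\rceil$. The routine $\mathrm{SGD}(\phi,w_0,n)$ iterates $w_{k+1}=w_k-\frac{2\kappa}{k+k_0}\nabla\phi(w_k;\zeta_k)$ on fresh samples. It returns the average of $w_0,\dots,w_{n-1}$ with weights proportional to $k+k_0-1$. We apply it to
$$
\phi^y_t(y;\zeta)=g(x_t,y;\zeta)+\langle m^1_{t'}-\Psi^1(s_{t'};\zeta),y\rangle,
$$
$$
\phi^v_t(v;\zeta)=\tfrac12v^\top\nabla^2_{yy}g(x_t,y_t;\zeta)v+\langle[m^3_{t'}-\Psi^3(s_{t'};\zeta)-m^2_t]_y,v\rangle .
$$
When $l$ is a sum of party losses with separate extractors, both problems split across parties. A round then needs a constant number of exchanges.

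### D. Normalized Update Strategy

Every step has length at most $h$, so $\|x_t-x_{t'}\|\le r_t$.

> **Algorithm 1: Anchor-VFL.** For $t=0,\dots,T-1$:
> 1. Set $y_t=\mathrm{SGD}(\phi^y_t,y_{t'},n^u_t)$, then form $m^1_t$ and $m^2_t$ by (1).
> 2. Set $v_t=\mathrm{SGD}(\phi^v_t,v_{t'},n^u_t)$, then form $m^3_t$ by (1).
> 3. Set $d_t=[m^2_t-m^3_t]_x$ and $x_{t+1}=x_t-hd_t/\|d_t\|$, with $0/0=0$.
>
> Return $\hat x=x_t$, with $t$ uniform among the $\lceil T/2\rceil$ rounds of smallest $\|d_t\|$.

### E. Convergence Analysis

We use the five assumptions of [1]. Assumptions 1–3 hold for every sample and jointly in $(x,y)$.

**Assumption 1.** $f$ is $L_1$-Lipschitz.

**Assumption 2.** $f$ and $g$ are $L_2$-smooth, and $l$ is $L$-smooth with $L<\varphi$.

**Assumption 3.** $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $L_3$- and $L_4$-Lipschitz.

**Assumption 4.** $\nabla g(x,y;\zeta)$ has variance at most $\sigma^2$ at every point.

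**Assumption 5.** $y_{\rm init}$ and all the points $y^*(x)$ lie in a set of diameter $\Delta$.

**Definition 1.** A random point $\hat x$ is $\epsilon$-accurate if $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$.

In this subsection, constants depend only on $\Gamma$.

**Theorem 1.** *Let Assumptions 1–5 hold and let $0<\epsilon\le1/\kappa$. For $C_1$ large enough and a suitable $h=\Theta(\sqrt\epsilon/(\kappa\Lambda^2))$, Algorithm 1 returns an $\epsilon$-accurate point with*
$$
T=O(\kappa\Lambda^2\epsilon^{-1}),\qquad N_a=O(\Lambda^3\epsilon^{-3/2}),\qquad N_u=O(\kappa^4\Lambda^2\epsilon^{-3/2}\log^3\kappa).
$$

The proof uses three lemmas and one proposition.

**Lemma 1.** *At every point, $\|AH^{-1/2}\|\le C\Lambda/\sqrt\kappa$. The maps $y^*$, $v^*$ and $\nabla F$ are Lipschitz with constants $C\Lambda$, $C\kappa^2\Lambda$ and $C\kappa\Lambda^2$, respectively.*

**Proof.** Almost everywhere, $-LI\preceq\nabla^2\bar l\preceq LI$. Hence $H\succeq\alpha I$ and
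$$
\begin{pmatrix}\nabla^2_{xx}\bar l+LI&A\\A^\top&H\end{pmatrix}\succeq0 .
$$
The Schur complement gives $AH^{-1}A^\top\preceq2\varphi I$, and this holds everywhere by continuity. Also $AH^{-1}A^\top\preceq\Gamma^2\kappa I$. These two bounds prove the first claim. It follows that $\|Dy^*\|=\|AH^{-1}\|\le C\Lambda$.

Take any $(x,y)$ and $x'$, and put $\rho=\|(x,y)-(x',y^*(x'))\|$. Since $\|v^*\|\le\Gamma\kappa$, Assumptions 2 and 3 give, with derivatives of $\bar f$ and $\bar g$ evaluated at $(x,y)$,
$$
\|Hv^*(x')-\nabla_y\bar f\|+\|\nabla_x\bar f-Av^*(x')-\nabla F(x')\|\le C\kappa\rho.\tag{2}
$$
For $y=y^*(x)$, this yields $\|H(v^*(x)-v^*(x'))\|\le C\kappa\Lambda\|x-x'\|$. Multiplying by $H^{-1}$ gives the bound for $v^*$. Multiplying by $AH^{-1}$ and using (2) again gives the bound for $\nabla F$. ∎

Write $s^*(x)=(x,y^*(x),v^*(x))$.

**Lemma 2.** *Let $\|x-x'\|\le r\le1$. For $k=1,2,3$, the quantity $\mathbb E\|\Psi^k(s^*(x))-\Psi^k(s^*(x'))\|^2$ is at most $CV_k(r)$, where*
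$$
V_1=\nu(r),\qquad V_2=\min\{\Lambda^2r^2,1\},\qquad V_3=\kappa^4\nu(r).
$$

**Proof.** Put $y=y^*(x)$ and $y'=y^*(x')$. Each $g(x,\cdot\,;\zeta)$ is convex and $\Gamma$-smooth. Co-coercivity and $\nabla_y\bar g(x,y)=\nabla_y\bar g(x',y')=0$ give
$$
\mathbb E\|\nabla_yg(x,y')-\nabla_yg(x,y)\|^2\le\Gamma\langle\nabla_y\bar g(x,y'),y'-y\rangle\le\Gamma^2r\min\{C\Lambda r,\Delta\}.
$$
Changing $x$ to $x'$ adds $Cr^2$, which proves the case $k=1$. The case $k=2$ follows from Lemma 1 and Assumption 1. For $k=3$, Lemma 1 and $\|v^*\|\le\Gamma\kappa$ give the bound $C\kappa^4\min\{\Lambda^2r^2,\kappa^{-2}\}$. This minimum is at most $\Lambda r/\kappa\le r$, so it is at most $\nu(r)$. ∎

The next estimate is standard; see [14].

**Lemma 3.** *Let each $\phi(\cdot\,;\zeta)$ be convex and $\Gamma$-smooth, and let $\bar\phi$ be $\alpha$-strongly convex with minimizer $\tilde w$. Put $V=\mathbb E\|\nabla\phi(\tilde w;\zeta)\|^2$. The output $w$ of $\mathrm{SGD}(\phi,w_0,n)$ satisfies*
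$$
\mathbb E[\bar\phi(w)-\bar\phi(\tilde w)]\le C\kappa\big(V/n+\|w_0-\tilde w\|^2/n^2\big).
$$

**Proof.** Let $D_k=\mathbb E\|w_k-\tilde w\|^2$, $G_k=\mathbb E[\bar\phi(w_k)-\bar\phi(\tilde w)]$ and $j=k+k_0$. We have $\mathbb E\|\nabla\phi(w_k;\zeta)\|^2\le4\Gamma G_k+2V$, and the step size is at most $1/(4\Gamma)$. Therefore
$$
D_{k+1}\le(1-2/j)D_k-2\kappa G_k/j+8\kappa^2V/j^2 .
$$
Multiply by $j(j-1)$, telescope, and apply Jensen's inequality. ∎

Let $e^k_t=m^k_t-\bar\Psi^k(s_t)$, $H_t=H(x_t,y_t)$, $y^*_t=y^*(x_t)$ and $v^*_t=v^*(x_t)$. The symbol $|\cdot|_2$ denotes the root-mean-square norm.

**Proposition 1.** *There is a constant $C_2$ such that, for $C_1$ large enough and every $t$,*
$$
|e^1_t|_2\le\Lambda h/\kappa,\qquad |e^2_t|_2,\ |e^3_t|_2\le\kappa\Lambda h,
$$
$$
|y_t-y^*_t|_2\le2\Lambda h,\qquad |H_t^{1/2}(v_t-v^*_t)|_2\le C_2\kappa^{3/2}\Lambda h .
$$

**Proof.** We use induction on $t$. Constants $C$ do not depend on $C_1$. Write $r=r_t$.

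*Variances.* Consider a random state $s=(x_t,y,v)$ with $|y-y^*_t|_2\le2\Lambda h$ and $|v-v^*_t|_2\le C_2\kappa^2\Lambda h$. By induction, the anchor satisfies the same bounds at time $t'$.

Replacing $s$ by $s^*(x_t)$ changes $\Psi^1$ and $\Psi^2$ by at most $C\|y-y^*_t\|$. It changes $\Psi^3$ by at most $C(\|v-v^*_t\|+\kappa\|y-y^*_t\|)$. By Lemma 2, $\nu(r)\ge\Lambda^2h^2$ and the boundedness of $\Psi^2$, a fresh sample therefore satisfies
$$
\mathbb E\operatorname{Var}\big[\Psi^k(s)-\Psi^k(s_{t'})\,\big|\,\text{past}\big]\le CV_k(r).\tag{3}
$$
Without an anchor, (3) follows from Assumptions 1, 2 and 4 and $|v|_2\le C\kappa$. The cases $k=1,2$ do not involve $v$ or $C_2$.

*The solve for $y_t$.* The minimizer $\tilde y$ of $\bar\phi^y_t$ satisfies $\nabla_y\bar g(x_t,\tilde y)=-e^1_{t'}$. Hence $|\tilde y-y^*_t|_2\le\Lambda h$, and (3) bounds the noise at $\tilde y$ by $C\nu(r)$. Moreover,
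$$
|y_{t'}-\tilde y|_2^2\le C(\min\{\Lambda^2r^2,1\}+\Lambda^2h^2)\le C\Lambda\nu(r).
$$
Lemma 3, strong convexity and $n^u_t\ge\kappa^2$ give $|y_t-\tilde y|_2^2\le C\kappa^2\nu(r)/n^u_t\le C\Lambda^2h^2/C_1$. This proves the bound on $y_t$.

*The estimates $m^1_t$ and $m^2_t$.* The batches in (1) are fresh, so $|e^k_t|_2^2$ exceeds $|e^k_{t'}|_2^2$ by the variance of the batch mean. By (3), these increments are at most
$$
\frac{C(\Lambda h/\kappa)^2}{C_1\log_2^2(2/r)}\quad(k=1),\qquad \frac{C(\kappa\Lambda h)^2}{C_1}\min\{(\Lambda r)^{1/2},(\Lambda r)^{-1/2}\}\quad(k=2).
$$
The spans along a chain of anchors are distinct powers of two. Summing over the chain proves both bounds for large $C_1$.

*The solve for $v_t$.* The minimizer $\tilde v$ of $\bar\phi^v_t$ satisfies
$$
H_t\tilde v=\nabla_y\bar f(x_t,y_t)+[e^2_t-e^3_{t'}]_y .
$$
By (2), $|H_t(\tilde v-v^*_t)|_2\le C'\kappa\Lambda h$, with $C'$ independent of $C_2$. Set $C_2=C'+1$.

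The noise at $\tilde v$ and $|v_{t'}-\tilde v|_2^2$ are both at most $C\kappa^4\nu(r)$, by (3) and the last step in the proof of Lemma 2. Lemma 3 now gives
$$
|H_t^{1/2}(v_t-\tilde v)|_2^2\le C\kappa^5\nu(r)/n^u_t\le C\kappa^3\Lambda^2h^2/C_1 .
$$
This proves the bound on $v_t$.

*The estimate $m^3_t$.* By (3), the increment of $|e^3_t|_2^2$ is at most $C(\kappa\Lambda h)^2/(C_1\log_2^2(2/r))$. Summing over the chain completes the induction. ∎

**Proof for Theorem 1.** Put $\varepsilon_t=\|d_t-\nabla F(x_t)\|$. By (2),
$$
\varepsilon_t\le\|e^2_t\|+\|e^3_t\|+C\kappa\|y_t-y^*_t\|+\|A(x_t,y_t)(v_t-v^*_t)\|.
$$
Lemma 1 and Proposition 1 give $|\varepsilon_t|_2\le C\kappa\Lambda^2h$. By smoothness,
$$
F(x_{t+1})\le F(x_t)-h\|d_t\|+h\varepsilon_t+C\kappa\Lambda^2h^2 .
$$
Thus, on every sample path, $\frac1T\sum_t\|d_t\|\le C\kappa\Lambda^2h+\frac1T\sum_t\varepsilon_t$.

Each round eligible for output has $\|d_t\|$ at most twice this average. The mean of $\varepsilon_t^2$ over eligible rounds is at most $\frac2T\sum_t\varepsilon_t^2$. Therefore
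$$
\mathbb E\|\nabla F(\hat x)\|^2\le C(\kappa\Lambda^2h)^2,
$$
which is at most $\epsilon$ for a suitable $h=\Theta(\sqrt\epsilon/(\kappa\Lambda^2))$.

At most $2Th/r$ rounds have span $r$. Summing over $r=2^{-i}$ gives
$$
N_u=4\sum_tn^u_t\le\frac{CT\kappa^2}{\Lambda^2h}\sum_{i\ge0}(1+i)^2\min\{\Lambda^22^{-i},1\},\qquad N_a\le T+\frac{CT}{\kappa^2\Lambda h}.
$$
The sum is $O(\log^3\kappa)$. Substituting $h$ and $T$, and using $\kappa\sqrt\epsilon\le\Lambda$, proves the theorem. ∎

### F. Optimality Analysis

A *learner* is any randomized map from $N_a$ sampled functions $f(\cdot\,;\xi)$ and $N_u$ sampled functions $g(\cdot\,;\zeta)$ to a point $\hat x$. Its computation and communication are unrestricted. From here on, all constants are absolute, and symbols are local to the lower-bound proof.

**Theorem 2.** *There are constants $C_\star,c,\epsilon_0>0$ with the following property. Let $\Gamma\ge C_\star$, $C_\star\le\varphi\le\kappa$ and $\epsilon\le\min\{\epsilon_0,\kappa^{-5}\}$. Suppose a learner is $\epsilon$-accurate on every problem satisfying Assumptions 1–5 with these parameters. Then*
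$$
N_a\ge\frac{c\,\Lambda^3\epsilon^{-3/2}}{\log^{21}(1/\epsilon)},\qquad N_u\ge\frac{c\,\kappa^4\Lambda^2\epsilon^{-3/2}}{\log^{21}(1/\epsilon)}.
$$
*Each bound holds even if the loss at the other level is deterministic and known.*

We use the following family, constructed in the Appendix. Its signal strength $\gamma$ and its force scale $\ell$ can be chosen separately, which allows the lower level to amplify one into the other.

**Proposition 2.** *Let $J$ be a large integer and $\ell=2^{-J}$. Let $m\in[\ell^{-2},\ell^{-6}]$ be an integer and $\gamma=m^{-1/2}$. There are a Euclidean space with coordinates $x=((u_a),(w_a),z)$, where $u_a\in\mathbb R$ and $w_a\in\mathbb R^d$, a function $U$, and a family of laws for a random pair $(D,(G_a))$. The matrix $D$ is diagonal with entries in $[0,1]$ and vanishes on $w$. Each $G_a$ is a unit vector. With*
$$
Q(x)=\tfrac12x^\top Dx+\frac\ell\gamma\sum_au_a\langle G_a,w_a\rangle,
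$$
*the following hold.*

*(a) $|U(0)|\le1$, and $\nabla U(x)=4(x-p(x))$ is $10$-Lipschitz, where $\|p(x)\|\le2$ and $\|p(x)_w\|\le\ell$.*

*(b) $\|\mathbb EG_aG_a^\top\|\le C\gamma^2$, and hence $\|\bar G_a\|\le C\gamma$.*

*(c) From at most $c_1m/\ell$ samples, no estimator finds, with probability at least $1/2$ under every law in the family, a point with $\|\nabla(U-\bar Q)\|\le\delta:=c_1\ell J^{-7}$.*

We fix three smooth radial functions, usable in any dimension:

- The cutoff $\chi\in[0,1]$ equals $1$ up to radius $5$ and $0$ beyond radius $6$.
- The function $W_1$ is nondecreasing, vanishes up to radius $3$, and has a large constant slope beyond radius $5$.
- The function $\Omega$ is convex, vanishes up to radius $3$, and has a large constant second radial derivative beyond radius $4$.

Put $F_0=\chi(x)(U(x)-\frac12x^\top\bar Dx)+W_1(x)$. Then
$$
\text{the radial derivative of }F_0\text{ is at least }1\text{ wherever }\|x\|\ge3.\tag{4}
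$$
Indeed, it is at least $3\|x\|-8$ up to radius $5$ by (a), and $W_1$ dominates beyond that radius.

Set $\mu=4\alpha$ and $\varrho=c_3\Lambda/\kappa$, where $c_3$ is small. We choose $C_\star$ large after fixing $c_3$, and then choose $\epsilon_0$ small.

**Lemma 4.** *Let $W$ have Lipschitz Hessian, with $\frac\mu2I\preceq\nabla^2W\preceq CI$ and $\nabla W(0)=0$. Let $P$ be a random orthogonal projection. Let $B(x)$ be a random smooth map with bounded first and second derivatives, $\|B\|\le1$ and $\|(I-P)DB\|\le C\varrho$. Then*
$$
g=W(y)+\Omega(y)+\chi(y)\big(\tfrac12\|Py\|^2-\langle y,B(x)\rangle\big)
$$
*satisfies the lower-level conditions of Assumptions 2–5 with $L=\varphi-\alpha$, $y_{\rm init}=0$ and absolute remaining constants. Its mean has the same minimizer as when $\chi(y)$ is removed. The same holds for a sum of two such losses on disjoint blocks of $y$.*

**Proof.** The derivative and variance bounds follow because the random term has bounded derivatives and vanishes for $\|y\|\ge6$. For $\|y\|\le5$,
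$$
\nabla^2g[(p,q),(p,q)]\ge\tfrac\mu2\|q\|^2+\|Pq\|^2-C\|p\|(\|Pq\|+\varrho\|q\|+\|p\|).
$$
By Young's inequality, this is at least $\alpha\|q\|^2-C(1+c_3^2\varphi)\|p\|^2$. For $\|y\|\ge5$, the Hessian of $\Omega$ dominates the cutoff term in the $y$ variables, and the same bound holds.

Thus $\operatorname{diag}(-\frac\varphi2I,\alpha I)\preceq\nabla^2g\preceq CI$, also for a sum of two blocks. It follows that $g-\frac\varphi2\|y\|^2$ is $(\varphi-\alpha)$-smooth. Finally, $\Omega$ forces the minimizer of the mean without the cutoff into $\|y\|<5$. There it is also a critical point of the convex function $\bar g(x,\cdot)$. ∎

**Proof for Theorem 2.** By Markov's inequality, an $\epsilon$-accurate learner achieves $\|\nabla F(\hat x)\|\le\sqrt{2\epsilon}$ with probability at least $1/2$. We take $x_0=0$. In both constructions below, Assumptions 1–5 and the bound on $F(0)-\inf F$ follow from Proposition 2(a) and Lemma 4.

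*Aligned samples.* Take $m=\ell^{-2}$, so that $\ell/\gamma=1$. Let $x$ and $y$ both lie in the space of Proposition 2. In Lemma 4, take
$$
W=\tfrac\mu2\|y\|^2,\qquad P=0,\qquad B(x)=\varrho x/\sqrt{1+\|x\|^2},
$$
and let $f=\chi(y)(U-Q)(y)+W_1(y)+W_1(x)$.

The map $y^*$ is known and radial. Its norm $r$ solves $\mu r+\Omega'(r)=\|B(x)\|$, so $dr/d\|x\|\ge0$ everywhere and $dr/d\|x\|\ge c\varrho$ for $\|x\|\le5$.

Suppose $r\ge3$. By (4) and Proposition 2(b), the radial derivative of $F$ is at least $c\varrho>\sqrt{2\epsilon}$.

Suppose $r<3$. Then $y^*=B/\mu$ and $\|x\|<1$, so $Dy^*\succeq c\Lambda I$ and
$$
\|\nabla F(x)\|\ge c\Lambda\,\|\nabla(U-\bar Q)(y^*(x))\|.
$$
Choose the largest $J$ with $c\Lambda\delta\ge\sqrt{2\epsilon}$. Then $\ell\le C\sqrt\epsilon\log^7(1/\epsilon)/\Lambda$. Proposition 2(c), applied to $y^*(\hat x)$, gives $N_a>c_1\ell^{-3}$, as claimed.

*Unaligned samples.* Choose the largest $J$ with $\delta\ge2\sqrt{2\epsilon}$. Then $\ell\le C\sqrt\epsilon\log^7(1/\epsilon)$, and $\ell\kappa^2$ is as small as we wish when $\epsilon_0$ is small. Take $m=\lceil\varrho^2\mu^{-6}\ell^{-2}\rceil$, which lies in $[\ell^{-2},\ell^{-6}]$. The lower variable has two blocks.

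The first is a scalar $t$, with $W=\frac\mu2t^2$, $P=1$ and $B=\chi(x)x^\top Dx/36$. Hence $18(1+\mu)t^*=\frac12\chi(x)x^\top\bar Dx$.

The second is $Y=(Y_0,Y_1,Y_2)$, where $Y_0$ is a scalar and $Y_1,Y_2$ have the dimension of $w$. Take
$$
B=\tfrac16\chi(x)\big(0,\ \varrho w,\ (u_aG_a)_a\big),
$$
and let $P$ project onto the vectors $(0,0,(s_aG_a)_a)$ with $s_a\in\mathbb R$. Let $W(Y)=\mu^3\Xi^*(Y/\mu)$, where $\Xi^*$ is the convex conjugate of
$$
\Xi(Z)=\tfrac12\|Z\|^2+c_2\chi(Z)Z_0\langle Z_1,Z_2\rangle .
$$
For small $c_2$, we have $\frac12I\preceq\nabla^2\Xi\preceq2I$. Since $\nabla^2W(Y)=\mu\nabla^2\Xi^*(Y/\mu)$, Lemma 4 applies.

Let $Y^\circ$ minimize $W+\Omega-\langle Y,\bar B\rangle$. If $\|\bar B\|\le6\mu^2$, then $Y^\circ=\mu\nabla\Xi(\bar B/\mu^2)$, which has norm at most $3$. Otherwise $Y^\circ$ is a multiple of $\bar B$, because $W=\frac\mu2\|Y\|^2$ outside radius $6\mu$. In both cases,
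$$
Y^\circ_0=c_2\mu^{-3}\chi(\bar B/\mu^2)\langle\bar B_1,\bar B_2\rangle.\tag{5}
$$
The true solution $Y^*$ also involves $\bar P$, and $\|\bar P\|\le C\gamma^2$ by Proposition 2(b). Strong convexity gives $\|Y^*-Y^\circ\|\le C\kappa\gamma^2$. Differentiating the two optimality conditions and using the Lipschitz Hessians gives
$$
\|DY^*-DY^\circ\|\le C\kappa^3\gamma^2\le C\ell^2.
$$

Define the deterministic upper loss
$$
f=\chi(x)U(x)+W_1(x)-18(1+\mu)t-C_3Y_0,\qquad C_3=\frac{36\mu^3\ell}{c_2\varrho\gamma}\le\frac{72}{c_2}.
$$
Then $\nabla F$ is within $C\ell^2\le\delta/2$ of $\nabla(F_0-E)$, where
$$
E:=C_3Y^\circ_0=\frac\ell\gamma\,\chi(\bar B/\mu^2)\chi(x)^2\sum_au_a\langle\bar G_a,w_a\rangle .
$$
The function $\chi(Z)\langle Z_1,Z_2\rangle$ has $Z_1$-gradient at most $C\|Z_2\|$ and $Z_2$-gradient at most $C$. Also $\|D\bar B_1\|\le C\varrho$ and $\|\bar B_2\|,\|D\bar B_2\|\le C\gamma$. Hence (5) gives $\|\nabla E\|\le C\varrho\gamma\mu^{-3}\le C\ell$ everywhere.

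Now let $\|\nabla F(x)\|\le\sqrt{2\epsilon}$, so that $\|\nabla(F_0-E)(x)\|\le\delta$. By (4), $\|x\|<3$. The $w$-component of this gradient and Proposition 2(a) give $\|w\|\le C\ell$. Thus $\|\bar B\|\le C\ell<\mu^2$, all cutoffs equal one near $x$, and $F_0-E=U-\bar Q$ there. Proposition 2(c) gives $N_u>c_1m/\ell\ge c\kappa^4\Lambda^2\ell^{-3}$, as claimed. ∎

### G. Discussions

**Lower levels without a ridge term.** Suppose each $g$ is $\Gamma$-smooth and $\alpha$-strongly convex in $y$. Young's inequality gives $\nabla^2g\succeq\operatorname{diag}(-(\Gamma+2\Gamma^2\kappa)I,\frac\alpha2I)$. So Assumption 2 holds with $\alpha/2$ in place of $\alpha$ and with $\varphi=O(\kappa)$. Under the other four assumptions, Theorem 1 then gives the sample exponents $3$ and $6$, still below $7$.

**Scope.** Theorem 1 concerns a different update rule from that of [1]. It uses Hessian-vector products and sends derivative information to the passive parties, so we make no privacy claim. The hard instances have dimension exponential in a power of $1/\epsilon$. We do not claim that the round count or the logarithmic factors are optimal.

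## V. Conclusion

Under the assumptions of [1], the high-accuracy sample complexities are $\tilde\Theta((\kappa\varphi)^{3/2}\epsilon^{-3/2})$ for aligned data and $\tilde\Theta(\kappa^5\varphi\epsilon^{-3/2})$ for unaligned data, for $C_\star\le\varphi\le\kappa$. Anchor-VFL attains both at once. Neither data reuse nor additional communication can lower the exponents.

## Appendix

We prove Proposition 2. Part A gives a search problem that needs many samples. Part B extracts statistics that guide the search. Part C builds a function whose stationary points solve it. Throughout, $J$ exceeds a sufficiently large absolute constant.

### A. A Search Problem

Put $R=1/\ell-1$, and choose $d=2^K\in[m^{10},2m^{10})$. Then $20J\le K\le61J$. Let $\mathcal M$ be the product law on $[-1,1]^d$ with coordinate density proportional to $(1-s^2)^{m-1}$. Define
$$
\mathcal T=\{\theta\in[-1,1]^d:\ \|\theta\|_1\ge8c_0\gamma d,\ \ \|\theta\|\le C_0\gamma\sqrt d\}.
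$$
The normalizing integral of the density is at least $4\gamma/3$, so $\theta_k/\gamma$ has density at most $e^{-s^2/2}$. A volume bound and an exponential moment give
$$
\mathcal M(\mathcal T^c)\le(16ec_0)^d+(2\sqrt\pi e^{-C_0^2/4})^d\le e^{-6d}
$$
for suitable constants $c_0,C_0$. Put $\eta=c_0\gamma/(4R)$ and $\eta'=\eta/(16R)$.

A *node* is a string $a=(c_1,o_1,\dots,c_t,o_t)$ with $c_j\in\{\pm1\}^d$, $o_j\in\{0,\frac12\}$ and depth $|a|=t\le R$. Nodes of depth $R$ are *leaves*. A *label* is an integer $\lfloor\rho/\eta-o\rfloor$ with $|\rho|\le1$, and there are at most $m^2$ labels. A *site* is a node $a$ together with a sequence of $|a|$ labels. An *array* assigns a vector in $[-1,1]^d$ to every site.

An array $X$ selects one site at each node, and we call its entry there $X[a]$. The root has only one site. Along the prefixes $a_j$ of $a$, the selection is recursive: compute the *reading*
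$$
\rho_j=\langle c_j,X[a_{j-1}]\rangle/d
$$
and append the label $\lfloor\rho_j/\eta-o_j\rfloor$. The *margin* of $a$ is
$$
\operatorname{mg}_X(a)=\min_{j\le|a|}\operatorname{dist}\big(\rho_j,\ (-\infty,c_0\gamma]\cup\eta(\mathbb Z+o_j)\big),
$$
with value $+\infty$ at the root.

The unknown is an array $\theta$ with entries in $\mathcal T$. The sites it selects are called *true*. To draw a sample, generate an array $X$ of independent signs with mean $\theta$, and reveal only $(X[a])_a$. A *solution* is a leaf with $\operatorname{mg}_\theta(a)>0$.

**Lemma 5.** *Draw the entries of $\theta$ independently from $\mathcal M(\cdot\mid\mathcal T)$. From $n\le c_0^2Rm/25$ samples, any estimator finds a solution with probability at most $1/10$.*

**Proof.** Let $X^1,\dots,X^n$ be the full sample arrays. For a site $\sigma$ and $\mathcal I\subseteq[n]$, let $\mathcal M_{\sigma,\mathcal I}$ be the posterior under the prior $\mathcal M$ given $(X^i_\sigma)_{i\in\mathcal I}$. By Beta conjugacy, it is a product law with mean $\sum_{i\in\mathcal I}X^i_\sigma/(2m+|\mathcal I|)$. Call $\sigma$ *regular* if $\mathcal M_{\sigma,\mathcal I}(\mathcal T)\ge1/2$ for every $\mathcal I$. We establish three events of high probability.

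*First event.* By Markov's inequality and a union bound, a site is irregular with probability at most $2^{n+2}e^{-6d}\le e^{-5d}$, independently across sites. There are at most $e^{dR}$ choices of a leaf and a label sequence. Each choice determines $R$ sites, at depths $0,\dots,R-1$. Except with probability $e^{dR}2^Re^{-5dR/2}\le e^{-d}$, more than $R/2$ of these sites are regular for every choice.

*Second event.* Condition on $\theta$. Fix a leaf, let $\sigma_j$ be the true site of $a_{j-1}$, and fix disjoint sets $\mathcal B_1,\dots,\mathcal B_R\subseteq[n]$. Hoeffding's inequality for at most $nd$ independent signs gives
$$
\sum_j\sum_{i\in\mathcal B_j}\langle c_j,X^i_{\sigma_j}-\theta_{\sigma_j}\rangle/d\le\sqrt{6nR}\tag{6}
$$
except with probability $e^{-3dR}$. There are at most $2^{(d+1)R}(R+1)^n\le e^{2dR}$ choices. So (6) holds for all of them, except with probability $e^{-d}$.

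*Third event.* We may assume that the output is a leaf. Let $\rho_j$ be its true readings. Let $\mathcal I_j$ be the set of samples whose first $j-1$ labels along it are the true ones. These are exactly the samples that reveal their entry at $\sigma_j$. Write $\rho^i_j$ for their readings.

The site that a sample selects at each node is determined by its revealed data. Hence the likelihood factorizes over sites. Given the revealed data, the output, and the entries of $\theta$ at earlier true sites, $\theta_{\sigma_j}$ therefore has law $\mathcal M_{\sigma_j,\mathcal I_j}(\cdot\mid\mathcal T)$. By Chebyshev's inequality, except with probability $2R/(d\eta^2)=o(1)$, every regular $\sigma_j$ satisfies
$$
\Big|\rho_j-\frac{\sum_{i\in\mathcal I_j}\rho^i_j}{2m+|\mathcal I_j|}\Big|\le\eta .
$$

Suppose all three events hold and the output is a solution. For $i\in\mathcal I_{j+1}$, equality of labels gives $|\rho^i_j-\rho_j|\le\eta$. So, at a regular site,
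$$
2mc_0\gamma\le2m\rho_j\le\sum_{i\in\mathcal I_j\setminus\mathcal I_{j+1}}(\rho^i_j-\rho_j)+(2m+2n)\eta .
$$
The last term is at most $mc_0\gamma$. Sum over the regular sites and apply (6) to the disjoint sets $\mathcal I_j\setminus\mathcal I_{j+1}$. This gives $\frac12Rc_0\sqrt m\le\sqrt{6nR}$, contradicting the bound on $n$. ∎

### B. Sample Statistics

Define the following functions of one revealed sample:
$$
G_a=X[a]/\sqrt d,\qquad V_{a,c}=\mathbf 1\{\langle c,X[a]\rangle\ge3c_0\gamma d\},
$$
$$
S_a=(|a|+1)\,\mathbf 1\{\operatorname{mg}_X(a)>2(R+1-|a|)\eta'\}.
$$
Put $\bar\theta_a=\mathbb EX[a]$. The site selected at $a$ depends only on entries at its proper ancestors. Thus $\bar\theta_a$ is a convex combination of vectors in $\mathcal T$, and
$$
\|\bar\theta_a\|\le C_0\gamma\sqrt d,\qquad \|\mathbb EG_aG_a^\top\|\le C_0^2\gamma^2+1/d .
$$
This proves Proposition 2(b). Call $a$ *live* if $\bar S_a\ge1/2$. The root $\emptyset$ has $\bar S_\emptyset=1$.

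**Lemma 6.** *Let $a$ be live. Then $\operatorname{mg}_\theta(a)>0$. If $|a|<R$, the following also hold for every $c\in\{\pm1\}^d$.*

*(a) If $\langle c,\bar\theta_a\rangle\ge\|\bar\theta_a\|_1-c_0\gamma d$, then $\bar V_{a,c}\ge3/4$.*

*(b) If $\bar V_{a,c}\ge1/2$, then $\bar S_{(a,c,o)}\ge\bar S_a+1/2$ for some $o$.*

**Proof.** Let $t=|a|$ and $c_{t+1}=c$. Let $\mathcal G$ be the event that $|\langle c_j,X_{\sigma_j}-\theta_{\sigma_j}\rangle|\le\eta'd$ at all $t+1$ true sites along $a$. By Chebyshev's inequality, it fails with probability at most $p_0=(R+1)/(d\eta'^2)\le m^{-3}$.

On $\mathcal G$, suppose either $\operatorname{mg}_X(a)$ or $\operatorname{mg}_\theta(a)$ exceeds $\eta'$. By induction along the path, the labels of $X$ and $\theta$ then agree. Their readings, and so their margins, differ by at most $\eta'$.

Since $a$ is live, $\Pr(S_a>0)\ge1/(2R+2)>p_0$. So some outcome in $\mathcal G$ has $S_a>0$, and
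$$
\operatorname{mg}_\theta(a)>(2(R+1-t)-1)\eta'\ge\eta'.\tag{7}
$$
The labels therefore agree on all of $\mathcal G$, and $\|\bar\theta_a-\theta[a]\|_\infty\le2p_0$.

In case (a), the true reading of $c$ is at least $7c_0\gamma-4p_0\ge3c_0\gamma+\eta'$. Hence $V_{a,c}=1$ on $\mathcal G$.

In case (b), some outcome in $\mathcal G$ has $V_{a,c}=1$, so the true reading is at least $2c_0\gamma$. For one choice of $o$, it lies at distance at least $\eta/4=4R\eta'$ from $\eta(\mathbb Z+o)$. The true margin of this child then also exceeds $(2(R+1-t)-1)\eta'$. Its statistic $S$ thus equals $t+2$ on $\mathcal G$, and $(t+2)(1-p_0)\ge\bar S_a+1/2$. ∎

### C. The Landscape

Put $\beta=\ell/K^2$ and $b=\ell/K^4$.

**Variables.** Each node $a$ has a scalar $u_a$, a vector $w_a\in\mathbb R^d$, and one vector $z_{a,B}$ for each of the following *blocks* $B$.

- *Merge blocks.* For $j=0,\dots,K$, layer $j$ consists of the dyadic intervals $I\subseteq[d]$ of length $2^j$. Such a block has weight $\omega_B=|I|/d$ and scale $s_B=\ell$.
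- *Copy blocks.* For $j=1,\dots,J$, the $j$th copy block has $I=[d]$, weight $\omega_B=1$ and scale $s_B=2^j\ell$. The last one has scale $1$.

The coordinates of $z_{a,B}$ are indexed by $c\in\{\pm1\}^I$. Let $\mathcal K$ be the compact convex set given by
$$
u\ge0,\quad\|u\|\le1,\quad\|w_a\|_\infty\le\ell u_a/\sqrt d,\quad z\ge0,\quad\|z_{a,B}\|\le s_B\sqrt{\omega_B}\,u_a .
$$
Its points have norm at most $2$ and satisfy $\|w\|\le\ell$. Define the normalized variables
$$
\hat w_a=\frac{\sqrt d\,w_a}{\ell u_a},\qquad \hat z_{a,B}=\frac{z_{a,B}}{s_B\sqrt{\omega_B}\,u_a},
$$
both taken to be zero when $u_a=0$.

**Objective.** We omit the index $a$ inside a node. The *input* $\mathrm{in}_B$ is zero in layer $0$. For another merge block, it is $\hat z_{B'}\otimes\hat z_{B''}$, where $B',B''$ are its two halves. For a copy block, it is $\hat z$ of the preceding block, with the top merge block preceding the first copy.

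Let $e_\pm$ be the basis vectors of the two constant words, and set
$$
\Pi_B=b\langle\hat z_B,e_++e_-+\mathrm{in}_B\rangle+\frac\beta2\sum_c\frac{\langle c,\hat w_I\rangle}{|I|}\hat z_{B,c}^2,
$$
where the second term is present only for merge blocks. On $\mathcal K$, define
$$
\Phi=bu_\emptyset+b\sum_{|a|<R}\sum_{c,o}z_{a,\mathrm{last},c}\,u_{(a,c,o)}+\sum_au_a^2\sum_Bs_B\omega_B\Pi_B(\hat w_a,\hat z_a).
$$

To bound its Hessian, put $\mathfrak u=s_B\sqrt{\omega_B}u_a$. A block term equals $s_B^{-1}\mathfrak u^2$ times a polynomial in the variables $z_B/\mathfrak u$, $w_I/\mathfrak u$ and $z_{B'}/\mathfrak u$, where $B'$ ranges over its input blocks. These variables have bounded norm on $\mathcal K$. The polynomial is a sum of at most three multilinear forms of degree at most three and norm $O(\beta)$. So the term has Hessian $O(\beta/\ell)$ in $\mathfrak u$ and the variables it involves.

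Each $z$ block occurs in at most two such terms, each coordinate of $w$ occurs in $K+1$ terms, and $\sum_Bs_B^2\omega_B\le2$. Hence $\|\nabla^2\Phi\|\le CK\beta/\ell\le1$ in the interior of $\mathcal K$. The gradient extends to a $1$-Lipschitz map on $\mathcal K$, and $|\Phi|\le1$. Define
$$
U(x)=\min_{p\in\mathcal K}\{2\|x-p\|^2-\Phi(p)\}.
$$
The minimized function is $3$-strongly convex in $p$. So the minimizer $p(x)$ is unique and $\frac43$-Lipschitz, and
$$
\nabla U(x)=4(x-p(x)),\qquad \nabla U(x)+\nabla\Phi(p(x))\in N_{\mathcal K}(p(x)),\tag{8}
$$
where $N_{\mathcal K}$ is the normal cone. This proves Proposition 2(a).

Finally, let $D$ have entry $\ell S_a$ at $u_a$, entry $\beta V_{a,c}/s_B$ at each copy coordinate $z_{a,B,c}$, and zeros elsewhere. Neither $U$ nor $\mathcal K$ depends on $\theta$.

**Lemma 7.** *Let $\mathbb B$ be the nonnegative part of the unit ball. Suppose $q\in\mathbb B$ and $(E_cq_c)_c+v+e\in N_{\mathbb B}(q)$, with $v\ge0$. There is $\lambda\ge0$ such that:*

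*(i) $\sum_{c:E_c\ge\lambda}v_c^2\le\|e\|^2$;*

*(ii) $\sum_c(\lambda-E_c)^2q_c^2\le(\|v\|+\|e\|)^2$;*

*(iii) if $E_c\ge0$ and $v_c>\|e\|$, then $\lambda>E_c$ and $\|q\|=1$.*

**Proof.** The normal cone condition gives $\lambda\ge0$ with $\lambda(1-\|q\|)=0$ and $(\lambda-E_c)q_c\ge v_c+e_c$. Equality holds whenever $q_c>0$. All three claims follow. ∎

We call $E$ the *fitness*, $v$ the *push*, and $q_c^2$ the *mass* of $c$.

**Lemma 8.** *If $\|\nabla(U-\bar Q)(x)\|\le\ell K^{-7}$, then $p(x)=(u,w,z)$ satisfies $\|u\|=1$, and the solutions carry mass at least $0.9$ under $(u_a^2)_a$.*

**Proof.** *Step 1: stationarity on $\mathcal K$.* Write $\nabla\bar Q(x)=\bar Dx+Nx$, where $N$ is the symmetric matrix of the bilinear term. Then $\|N\|\le C_0\ell$. Put $M=(I-\bar D/4)^{-1}$, a diagonal matrix with entries in $[1,4/3]$, and $p=p(x)$.

The hypothesis reads $x=Mp+M(Nx+e_0)/4$, with $\|e_0\|\le b/K^3$. It implies $\|x\|\le3$ and $\|x-Mp\|\le C\ell$. Using $4(M-I)=\bar DM$ in (8), we obtain
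$$
(\bar DM+MNM)p+\nabla\Phi(p)+e\in N_{\mathcal K}(p),\qquad\|e\|\le Cb/K^3.\tag{9}
$$

*Step 2: node masses.* Vary $u\in\mathbb B$ with all normalized variables fixed. This is a linear map into $\mathcal K$ of norm at most $2$. So (9) gives the hypothesis of Lemma 7, with residual $O(b/K^3)$ and fitness
$$
E_a=\frac{\ell\bar S_a}{1-\ell\bar S_a/4}+O(\beta).
$$
Here we used $\sum_Bs_B\omega_B\le3$, and the fact that the bilinear term contributes $O(\ell^2)$.

The push is nonnegative and has norm $O(b)$. It is at least $b$ at the root and at least $bu_a\hat z_{a,\mathrm{last},c}$ at each child $(a,c,o)$. Let $\lambda_0$ be the multiplier. By (iii), $\|u\|=1$ and $\lambda_0\ge\ell-C\beta$.

Let $e_a$ be the part of $e$ belonging to node $a$. Call $a$ *sound* if $u_a>0$ and
$$
|\lambda_0-E_a|\le\beta,\qquad\|e_a\|\le u_ab/K^2,\qquad\sum_{c,o}u^2_{(a,c,o)}\le100u_a^2 .
$$
By (ii) and Markov's inequality, sound nodes carry mass at least $0.98$. Every sound node is live, because $E_a\ge\ell-C\beta$. In Steps 3–5, fix a sound node that is not a leaf and drop its index where possible.

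*Step 3: the vector $\hat w$.* Vary one coordinate $\hat w_k\in[-1,1]$ in (9), and divide by $u_a^2\ell/d$. The bilinear term contributes $\ell\bar\theta_k/\gamma$ times a factor in $[1,4/3]$. The merge blocks contribute at most $K\beta$ in absolute value. The residual contributes at most $\sqrt d\,|e_{w_k}|/u_a$.

Let $\mathcal S$ be the set of $k$ with $\bar\theta_k\ne0$ and $\hat w_k=\operatorname{sign}\bar\theta_k$. For $k\notin\mathcal S$, moving toward that sign is feasible, so the first contribution is at most the sum of the other two. Summing gives
$$
\sum_{k\notin\mathcal S}|\bar\theta_k|\le\frac\gamma\ell\,d\,(K\beta+b/K^2)\le C\gamma d/K.\tag{10}
$$

*Step 4: merge blocks.* Vary one $\hat z_B\in\mathbb B$ in (9), and divide by $u_a^2s_B\omega_B$. Lemma 7 applies with residual $\hat e_B=e_{a,B}/(\sqrt{\omega_B}u_a)$.

The push is $b(e_++e_-+\mathrm{in}_B)$ plus a nonnegative contribution from the block that takes $B$ as input. That contribution has norm at most $2b$. For the last block it comes from the children of $a$ instead, and has norm $O(b)$ by soundness.

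Call $B$ *good* if $\|\hat e_B\|\le b/K$. Since $\sum_B\omega_B\|\hat e_B\|^2\le b^2/K^4$, the other blocks have total weight at most $K^{-2}$. In particular, all blocks of weight one are good.

A merge block has fitness $\beta\langle c,\hat w_I\rangle/|I|$. Put
$$
q_B=\sum_c\hat z_{B,c}^2\langle c,\hat w_I\rangle/|I|\in[-1,1].
$$
One of the two constant words has nonnegative fitness. Thus a good block has $\|\hat z_B\|=1$ by (iii), and $\beta q_B\ge\lambda-Cb$ by (ii).

For a good block $\{k\}$ in layer $0$, (iii) gives $\lambda>\beta|\hat w_k|$. Now suppose that $B$ and both its halves are good. Then $\mathrm{in}_B$ is a unit vector, and by (i) it has mass at most $K^{-2}$ on words of fitness at least $\lambda$. Its mean fitness is therefore at most $\lambda+\beta K^{-2}$. In these two cases, respectively,
$$
q_{\{k\}}\ge|\hat w_k|-CK^{-2},\qquad q_B\ge\tfrac12(q_{B'}+q_{B''})-CK^{-2}.
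$$
Take weighted sums over each layer. Blocks that are not good cost at most $CK^{-2}$ per layer. We conclude that the top block has $q_B\ge\|\hat w\|_1/d-C/K$.

By Markov's inequality, at least half of its mass lies on words with $\sum_k(|\hat w_k|-c_k\hat w_k)\le Cd/K$. Such a word disagrees with $\operatorname{sign}\bar\theta$ on at most $Cd/K$ coordinates of $\mathcal S$. By (10) and the Cauchy–Schwarz inequality,
$$
\|\bar\theta\|_1-\langle c,\bar\theta\rangle\le C\gamma d/\sqrt K\le c_0\gamma d .
$$
By Lemma 6(a), these words have $\bar V_{a,c}\ge3/4$.

*Step 5: copy blocks.* A copy block has fitness $\beta\psi(\bar V_{a,c})$, where $\psi(s)=s/(1-\beta s/(4s_B))$ has slope at least one. Put $\vartheta_j=\frac34-\frac j{4J}$. We claim that the $j$th copy block has unit norm and at least half of its mass on $\{\bar V_{a,c}\ge\vartheta_j\}$. Step 4 is the case $j=0$.

Assume the claim for $j-1$. The push on $\{\bar V_{a,c}\ge\vartheta_{j-1}\}$ has squared norm at least $b^2/2$. By (i), $\lambda>\beta\psi(\vartheta_{j-1})$, so the block has unit norm. By (ii), its mass on $\{\bar V_{a,c}<\vartheta_j\}$ is at most $(CJb/\beta)^2\le1/2$. This proves the claim.

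*Step 6: conclusion.* At every sound node $a$ that is not a leaf, at least half of the mass of the last block lies on words with $\bar V_{a,c}\ge1/2$. By Lemma 6(b), each such word has a child of fitness at least $E_a+\ell/2-C\beta\ge\lambda_0$. Distinct pairs $(a,c)$ give distinct children. Applying (i) to the problem of Step 2 gives
$$
\frac{b^2}2\sum_{a\text{ sound},\ |a|<R}u_a^2\le\frac{Cb^2}{K^6}.
$$
Hence sound leaves carry mass at least $0.9$. They are live, so they are solutions by Lemma 6. ∎

**Proof for Proposition 2.** Parts (a) and (b) were shown above, with the family indexed by the arrays $\theta$. Choose $c_1$ small enough that $\delta\le\ell K^{-7}$ and $c_1m/\ell\le c_0^2Rm/25$.

Suppose an estimator violates (c). Each pair $(D,(G_a))$ is a function of one revealed sample, so we may run the estimator in the search problem. From its output $x$, compute $p(x)$ and draw a node $a$ with probability $u_a^2$, assigning any remaining probability to the root. By Lemma 8, this finds a solution with probability at least $0.45$ for every $\theta$, contradicting Lemma 5. ∎
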